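# The Forecast Horizon Exponent Is 4/3 for Undiscounted Lot Sizing with Bounded, Positive, I.I.D. Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast horizon is a number of periods of data that determines an optimal first decision, whatever happens afterward. Numerical studies of the dynamic lot size model have long reported that minimal forecast horizons contain few orders and shrink as demand becomes more variable. We prove a law for their length.

We consider the undiscounted model with stationary costs and with demands that are i.i.d., nonconstant, bounded, and bounded away from zero. Let $m$ be the length of the EOQ cycle, let $\sigma\le1$ scale the relative fluctuations of demand, and put $H=m^{4/3}\sigma^{-2/3}$. If $\sigma m\to\infty$ and $\omega\to\infty$ arbitrarily slowly, then with probability tending to one the minimal forecast horizon lies between $H/(\omega\sqrt{\log m})$ and $\omega H$. For a fixed demand distribution it is therefore $m^{4/3+o(1)}$ periods long in probability, and it contains $m^{1/3+o(1)}$ orders. Integer demands are allowed, and uniqueness of optimal plans is not assumed.

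## 1 Introduction

A planner facing the dynamic lot size model (DLSM) must choose the first order now, but the best choice depends on demands that lie several orders ahead. When finitely many periods of data settle that choice, the problem is well-posed. Lortz [13] characterizes well-posedness of discounted problems by the coalescence of optimal plans, and gives a stopping rule that detects it. This leaves the question of how much data the planner will need. The experiments in [13, §§2.4.3–2.4.4] vary the cost ratio and the variability of demand, and they suggest that randomly generated problems are solved after a modest wait.

We answer this question, up to a factor $\sqrt{\log m}$, for the undiscounted DLSM with stationary costs and bounded, positive, i.i.d. demands. Let $N^*$ be the minimal forecast horizon. With $m$, $\sigma$ and $H$ as in the abstract and $\sigma m$ sufficiently large, Theorems 4.3 and 5.3 state that

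$$P\Big(N^*\le \frac{\varepsilon H}{\sqrt{\log m}}\Big)\le C\big(\varepsilon^2+m^{-1/2}\big),\qquad P\big(N^*>\omega H\big)\le C\big(\omega^{-1/9}+(\sigma m)^{-2/27}\big).$$

Thus, in this model, no fixed number of order cycles is enough. The number needed is about $(m/\sigma^2)^{1/3}$, which grows slowly and falls as variability rises.

**Example: where the exponent comes from.** The following calculation is heuristic and is not used in the proofs. Under constant demand, an optimal plan for $\ell m+j$ periods spreads the $j$ extra periods evenly over its $\ell$ cycles. The end of the horizon can therefore change the first cycle by about $m/\ell$ periods. This effect disappears only when $\ell$ is of order $m$, giving a horizon of order $m^2$.

Under random demand, moving an order by $a$ periods costs about $a^2$ on average, with fluctuations of about $\sigma m\sqrt a$. These balance at $a=(\sigma m)^{2/3}$, so attractive order dates should be about $a$ periods apart. The first order should stop responding once $m/\ell<a$, that is, after $m^2/a=H$ periods.

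### 1.1 Literature Review

Wagner and Whitin [18] gave the first planning horizon theorem for the DLSM. Lundin and Morton [14], Chand and Morton [4], and Federgruen and Tzur [9] developed increasingly sharp detection procedures. The study in [9] finds that minimal forecast horizons include few orders. Both [14] and [13] observe longer horizons when demand is less variable.

The closest analytical results concern demand that is initially constant. Chand, Sethi and Proth [5] prove that forecast horizons then exist without discounting. Chand, Sethi and Sorger [6] obtain the sharp bound $m(m+1)$ with discounting. We know of no earlier determination of the growth rate under random demand.

After rescaling, the DLSM resembles an elastic path in independent Brownian potentials. Otto, Palmieri and Wagner [15] show that the minimal energy of such a path with $\ell$ steps has order $\ell\log\ell$. Dembin, Elboim and Peled [7] determine its fluctuations. Our Lemma 4.1 is the counterpart of the upper bound in [15]. Its proof follows Talagrand's treatment [16] of the Leighton–Shor theorem [12], whose relevance to such problems was noticed by Ding and Wirth [8]. A forecast horizon requires more than these estimates, because the first step must become exactly independent of the endpoint. Moreover, the DLSM lacks the exact shear invariance used in [7, 15]. Our substitute, Lemma 5.1, is in the spirit of the shear arguments of Bakhtin and Dow [3].

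The ordering facts in Lemma 3.2 are standard consequences of submodularity and the Monge property [1, 2, 17]. We prove the forms that we need.

### 1.2 Overview of Approach

In §2 we define the model, and in §3 we describe its optimal plans. In §4 we prove the lower bound. Adding a cycle at the beginning of a plan shows that the first order must follow the end of the horizon closely, or else the expected cost would be impossibly low.

In §5 we prove the upper bound. We trap the first orders for all relevant horizons between the first orders for two nearby setup costs. An envelope identity shows that these two are close on average, and the scarcity of possible order dates turns closeness into equality. We conclude in §6. Four technical proofs appear in the appendix.

## 2 Model and Assumptions

We choose units in which mean demand and the holding cost per unit per period are both one. The setup cost is $K=m^2/2$, so that $m$ is the EOQ cycle length. There is no backlogging or discounting. The unit production cost is constant and is omitted.

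**Assumption 2.1.** *Demand in period $j\in\mathbb Z$ is $d_j=1+\sigma\xi_j$, where $0<\sigma\le1$. The $\xi_j$ are i.i.d., bounded and nonconstant, with mean zero and essential infimum greater than $-1$.*

Demands thus lie in an interval $[d_-,d_+]\subset(0,\infty)$ determined by the law of $\xi_1$. Every nonconstant demand distribution on a compact subinterval of $(0,\infty)$ is covered by taking $\sigma=1$. Throughout, $C$ and $c$ denote positive constants that depend only on the law of $\xi_1$ and may change from line to line.

**Assumption 2.2.** *$\sigma m$ exceeds a sufficiently large constant, depending only on the law of $\xi_1$.*

We use the following notation.

| Symbol | Meaning |
|---|---|
| $a$ | $(\sigma m)^{2/3}$ |
| $M$ | $m/a$ |
| $H$ | $mM=m^{4/3}\sigma^{-2/3}$ |
| $S$ | the random walk with $S(0)=0$ and $S(j)-S(j-1)=\xi_j$ |
| $D(s,t)$ | $\sum_{s<j\le t}d_j$, with $D(t,s)=-D(s,t)$ |
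| $h(s,t)$ | $\sum_{s<j\le t}(j-s-\frac12)d_j$, the holding cost of the cycle $(s,t]$ |

Note that $M\ge m^{1/3}\ge\sqrt a$, so $a$, $M$ and $m$ are all large. The term $\frac12$ in $h$ is a convention that adds the same amount to every plan.

It suffices to order only when inventory is zero [18]. A *plan* on $[s,t]$ is therefore a sequence of integer regeneration points $s=x_0<\dots<x_k=t$. We will need to vary the setup cost, and $\kappa$ always denotes a setup cost in $[K/2,2K]$. The cost of $x$ is

$$k\kappa+\sum_i h(x_{i-1},x_i)=k\kappa+\tfrac12\sum_i(x_i-x_{i-1})^2+W(x).\tag{2.1}$$

Here $W(x)=\sigma\sum_j w_x(j)\xi_j$, where $w_x(j)=j-x_{i-1}-\frac12$ for $x_{i-1}<j\le x_i$. Let $V_\kappa(s,t)$ be the minimum cost and let $\Lambda_\kappa(t)=EV_\kappa(0,t)$. We omit the subscript when $\kappa=K$.

Direct calculation gives

$$h(s,z)=h(s,y)+h(y,z)+(y-s)D(y,z)\qquad(s<y<z),\tag{2.2}$$

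$$h(s,t')+h(s',t)-h(s,t)-h(s',t')=(s'-s)D(t,t')\qquad(s\le s'<t\le t').\tag{2.3}$$

**Definition 2.3.** *Period $N$ is a* forecast horizon *if there is a point $y$ with the following property. For every $t\ge N$ and every nonnegative demand sequence that agrees with $d$ through period $N$, some optimal plan on $[0,t]$ has $x_1=y$. The* minimal forecast horizon *$N^*$ is the least such $N$, or $\infty$ if there is none.*

Every period after a forecast horizon is also a forecast horizon. Our lower bound uses only the realized demand sequence, so it remains valid if the permitted continuations are restricted to $[d_-,d_+]$.

We use two elementary tools repeatedly. The first is

$$(Z-p)^+\le Z^2/(4p)\qquad(p>0).\tag{2.4}$$

The second is the Efron–Stein inequality: a function of $n$ independent variables that changes by at most $B$ when one variable changes has variance at most $nB^2$.

## 3 The Form of Optimal Plans

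**Lemma 3.1.** *There are integers $L_0\ge cm$ and $2m\le L\le Cm$ such that the following hold.*

*(a) Every cycle of an optimal plan has length at most $L$. If the plan has more than one cycle, every cycle has length at least $L_0$.*

*(b) $V_\kappa(s,t)\le V_\kappa(s,y)+V_\kappa(y,t)\le V_\kappa(s,t)+\kappa$ for $s\le y\le t$.*

*(c) If $N>L$ and one point is the first regeneration point of an optimal plan on $[0,t]$ for every $t\in[N-L,N]$, then $N$ is a forecast horizon.*

*Proof.* Let $L$ be the least integer with $d_-(L^2-1)/4>2K$. By (2.2), splitting a cycle longer than $L$ at its middle saves more than $\kappa$. If adjacent cycles have lengths $p$ and $q$, merging them saves at least $\kappa-d_+pq$. Hence $pq\ge K/(2d_+)$, and both lengths are at least $cm$. This proves (a).

For (b), concatenate two optimal plans, or insert an order at $y$ into one.

For (c), the splitting argument shows that, under any continuation, an optimal plan with horizon at least $N$ has a regeneration point $t\in[N-L,N]$. Its part on $[0,t]$ may be replaced by any optimal plan on $[0,t]$. ∎

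The condition in (c) is the stopping rule of [13, Algorithm 2.1].

To handle ties, let $k_\kappa(s,t)$ be the least number of cycles in an optimal plan on $[s,t]$. Among optimal plans with that many cycles there is a coordinatewise least one, as shown in A.1. Let $T_\kappa(s,t)$ be its first regeneration point after $s$.

**Lemma 3.2.**

*(a) $T_\kappa(s,t)$ is nondecreasing in $s$.*

*(b) $k_\kappa(s,t)$ is nonincreasing in $\kappa$ and does not decrease when $[s,t]$ is enlarged. Also, $|k_\kappa(s,t)-k_\kappa(s,y)-k_\kappa(y,t)|\le1$ for $s\le y\le t$.*

*(c) If $t\le t'$ and $k_\kappa(s,t)\ge k_{\kappa'}(s,t')$, then $T_\kappa(s,t)\le T_{\kappa'}(s,t')$.*

*(d) If $t-s>L$, then $T_\kappa(s,t)$ depends only on the demands after period $s+L_0$.*

See A.1 for a proof. The next lemma says that a local test eliminates all but a fraction $O(1/a)$ of the periods as order dates.

**Lemma 3.3.** *For each $y$ there is an event $A_y$, depending only on the $d_j$ with $|j-y|\le a$, such that $P(A_y)\le C/a$ and $A_y$ occurs whenever $y$ is an interior regeneration point of an optimal plan.*

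See A.2 for a proof.

## 4 A Lower Bound on the Forecast Horizon

Fix integers $\ell$ and $n$ with $2\le\ell\le M$ and $\ell|n-m|\le m/4$. The plan with $k$ cycles of length $n$ has expected cost $k(K+n^2/2)$. The expected saving from optimizing is

$$\Gamma_k=k(K+n^2/2)-\Lambda(kn)\ge0.$$

**Lemma 4.1.** $\Gamma_\ell\le C\ell a^2\log m$.

See A.3 for a proof. We now show that the increments of $\Gamma_k$ control the first decision. Among the first regeneration points of optimal plans on $[0,kn]$, let $X_k$ be one farthest from $n$.

**Lemma 4.2.** *For $k\ge1$, $E(X_k-n)^2\le8(\Gamma_{k+1}-\Gamma_k)+Ca^2$.*

*Proof.* Write $X=X_k$ and $y=\lfloor(X-n)/2\rfloor$. Take an optimal plan $(0,X,\dots,kn)$ and replace it by the plan $(-n,y,X,\dots,kn)$. By stationarity, the expected cost of the new plan is at least $\Lambda((k+1)n)$.

The first two terms on the right of (2.1) increase by

$$K+\tfrac12(y+n)^2+\tfrac12(X-y)^2-\tfrac12X^2\le K+\tfrac12n^2-\tfrac14(X-n)^2+\tfrac14.$$

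The term $W$ increases by

$$\sigma\sum_{-n<j\le0}(j+n-\tfrac12)\xi_j+\sigma nS(y)-\sigma y\big(S(X)-S(y)\big).$$

The first sum has mean zero. Let $S^*=\max_{-n\le j\le L}|S(j)|$. Since $(X-n)^2\ge2y^2-1$, we obtain

$$\tfrac18E(X-n)^2\le\Gamma_{k+1}-\Gamma_k+1+E\sup_{i\in\mathbb Z}\big[\sigma n|S(i)|-\tfrac18i^2\big]+E\big[2\sigma|y|S^*-\tfrac18y^2\big].$$

By Doob's inequality, the last term is at most $8\sigma^2E(S^*)^2\le C\sigma^2m\le Ca^2$.

In the supremum, the range $|i|\le a$ contributes at most $C\sigma m\sqrt a=Ca^2$. On the range $2^qa<|i|\le2^{q+1}a$, the maximum of $\sigma n|S(i)|$ has second moment at most $C2^qa^4$. By (2.4), this range contributes at most $C2^{-q}a^2$. Summing over $q\ge0$ completes the proof. ∎

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, for every $\varepsilon>0$,*

$$P\big(N^*\le\varepsilon H/\sqrt{\log m}\big)\le C\big(\varepsilon^2+m^{-1/2}\big).$$

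*Proof.* Let $2\le\ell\le M$. Since $m/\ell\ge a$ is large, there are integers $n_1,n_2$ within $m/(4\ell)$ of $m$ such that $n_2-n_1\ge m/(4\ell)$. Let $X_k^1$ and $X_k^2$ be the corresponding first points. Summing Lemma 4.2 and applying Lemma 4.1 gives

$$\sum_{k=1}^{\ell-1}E\big[(X_k^1-n_1)^2+(X_k^2-n_2)^2\big]\le C\ell a^2\log m.\tag{4.1}$$

Suppose that $N^*\le\ell m/4$. For $\ell/2\le k<\ell$, both $kn_1$ and $kn_2$ are at least $N^*$. One point $y$ is then an optimal first regeneration point for both horizons. The bracket in (4.1) is consequently at least

$$(y-n_1)^2+(y-n_2)^2\ge m^2/(32\ell^2).$$

There are at least $\ell/3$ such values of $k$, so

$$P(N^*\le\ell m/4)\le C(\ell/M)^2\log m.$$

Now take $\ell=\max\{2,\lceil4\varepsilon M/\sqrt{\log m}\,\rceil\}$, and use $M^{-2}\log m\le Cm^{-1/2}$. If this $\ell$ exceeds $M$, then $\varepsilon\ge c$ and the theorem holds trivially. ∎

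## 5 An Upper Bound on the Forecast Horizon

### 5.1 Sensitivity to the Setup Cost

With constant demand and continuous time, multiplying time by $\lambda$ and the setup cost by $\lambda^2$ multiplies the optimal cost by $\lambda^2$. We need an approximate version of this fact. Extend $\Lambda_\kappa$ to real arguments by linear interpolation.

**Lemma 5.1.** *Suppose that $\kappa$ and $\lambda^2\kappa$ lie in $[K/2,2K]$. For every integer $t\ge m$,*

$$\Lambda_{\lambda^2\kappa}(\lambda t)\le\lambda^2\Lambda_\kappa(t)+C\,\frac tm\big(1+|\lambda-1|\,\sigma m^{3/2}\big).$$

See A.4 for a proof. For the rest of this section, let $\omega_0\le\omega\le a$, where $\omega_0$ is a large constant, and put

$$b=\lfloor\omega H/2\rfloor,\qquad\delta=\omega^{-2/9},\qquad\Delta=\delta am.$$

Since $\Delta/K=2\delta/M$, a change of $\Delta$ in the setup cost is relatively small. Nevertheless, it changes the number of orders in $b$ periods.

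**Lemma 5.2.** *Let $\kappa=K\pm\Delta$. With probability at least $1-C\omega^{-1/9}$,*

$$k_{\kappa-\Delta}(0,b)-k_{\kappa+\Delta}(0,b)\ge c\,\omega^{7/9}-2.$$

*Proof.* By Lemma 3.1(b), $\Lambda_\kappa$ is subadditive and $\Lambda_\kappa-\kappa$ is superadditive on the positive integers. Hence

$$\Lambda_\kappa(\tau)=\gamma\tau+e(\tau),\qquad0\le e(\tau)\le\kappa,$$

where $\gamma\ge\kappa/L\ge cm$. Truncating or extending the last cycle shows that, for each setup cost, the expected optimal cost is nondecreasing and $Cm$-Lipschitz on $[1,\infty)$.

Let $\eta=\Delta/\kappa$ and $\lambda_\pm=\sqrt{1\pm\eta}$. For real $\tau\in[b/2,b]$, apply Lemma 5.1 with $t=\lceil\tau/\lambda_\pm\rceil$ to get

$$\Lambda_{\kappa\pm\Delta}(\tau)\le\lambda_\pm\gamma\tau+\lambda_\pm^2e(\tau/\lambda_\pm)+Cm+C\frac bm\big(1+\eta\sigma m^{3/2}\big).$$

Average over $\tau\in[b/2,b]$. By a change of variables, the averages of $\lambda_\pm^2e(\tau/\lambda_\pm)$ and $e(\tau)$ differ by at most $C\eta K$. Also, $2-\lambda_+-\lambda_-\ge\eta^2/4$. Therefore the average of $2\Lambda_\kappa-\Lambda_{\kappa-\Delta}-\Lambda_{\kappa+\Delta}$ is at least

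$$c\eta^2mb-C\Big(\eta K+m+\frac bm+\eta\sigma b\sqrt m\Big)\ \ge\ am\Big[c\delta^2\omega-C\Big(\delta+\frac1a+\frac\omega{a^2}+\frac{\delta\omega}{\sqrt M}\Big)\Big].$$

Here $\delta^2\omega=\omega^{5/9}$. The first three error terms are at most one. The fourth is at most $\omega^{19/36}$, because $\sqrt M\ge a^{1/4}\ge\omega^{1/4}$. For large $\omega_0$, there is thus an integer $t\le b$ for which

$$Y=2V_\kappa(0,t)-V_{\kappa-\Delta}(0,t)-V_{\kappa+\Delta}(0,t)$$

satisfies $EY\ge c\,\omega^{5/9}am$.

By Lemma 3.1(a), changing one demand changes each of these costs by at most $C\sigma m$. Hence $\operatorname{Var}Y\le C\sigma^2m^2b\le C\omega(am)^2$. Chebyshev's inequality gives $Y\ge c\,\omega^{5/9}am$ with probability at least $1-C\omega^{-1/9}$.

Finally, using the optimal plans for $\kappa\pm\Delta$ at setup cost $\kappa$ shows that

$$Y\le\Delta\big(k_{\kappa-\Delta}(0,t)-k_{\kappa+\Delta}(0,t)\big).$$

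By Lemma 3.2(b), replacing $t$ with $b$ reduces this difference of counts by at most two. ∎

### 5.2 Exact Agreement of the First Decision

**Theorem 5.3.** *Under Assumptions 2.1 and 2.2, for every $\omega\ge1$,*

$$P(N^*>\omega H)\le C\big(\omega^{-1/9}+a^{-1/9}\big).$$

*Proof.* By monotonicity in $\omega$ and by enlarging $C$, we may assume $\omega_0\le\omega\le a$. Let $N=2b$. We will vary the starting period while keeping $N$ fixed. For $0\le s<b$, let $T^{\rm lo}(s)$ and $T^{\rm hi}(s)$ be the minimum and maximum of $T(s,t)$ over $t\in[N-L,N]$, and put

$$g(s)=T^{\rm hi}(s)-T^{\rm lo}(s).$$

Lemma 3.1(c) and stationarity give

$$P(N^*>N)\le P(N^*>N-s)\le P(g(s)>0)\qquad\text{for every }s<b.\tag{5.1}$$

*Step 1: trapping the first decision.* Use the subscripts $\pm$ for the setup costs $K\pm2\Delta$. Put $N_+=N$, $N_-=N-L$ and $T_\pm(s)=T_{K\pm2\Delta}(s,N_\pm)$. Let $\mathcal G$ be the event that

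$$k_-(b,N)-k(b,N)\quad\text{and}\quad k(b,N)-k_+(b,N)$$

are both at least $4+L/L_0$. This event depends only on demands after period $b$. By Lemma 5.2, $P(\mathcal G^c)\le C\omega^{-1/9}$.

By Lemma 3.2(b), replacing $b$ with any $s<b$ reduces each difference by at most two. Moving the right endpoint within $[N-L,N]$ changes any count by at most $2+L/L_0$. Thus, on $\mathcal G$,

$$k_+(s,N_+)\le k(s,t)\le k_-(s,N_-)\qquad(s<b,\ N-L\le t\le N).$$

Lemma 3.2(c) now gives

$$T_-(s)\le T^{\rm lo}(s)\le T^{\rm hi}(s)\le T_+(s)\qquad\text{on }\mathcal G.\tag{5.2}$$

*Step 2: the trap is narrow on average.* Fix either sign and let $u(s)=V_\pm(s,N_\pm)$. Try the optimal first point for $s$ when starting from $s+1$, and conversely. Since $h(s,y)-h(s+1,y)=D(s+1,y)+d_{s+1}/2$, we obtain

$$D(s,T_\pm(s))-d_+\le u(s)-u(s+1)\le D(s+1,T_\pm(s+1))+d_+.$$

Sum over $0\le s<b$. By Lemma 3.1(b), $u(0)-u(b)$ is within $2K$ of $V_\pm(0,b)$. Hence

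$$\Big|\sum_{s<b}D(s,T_\pm(s))-V_\pm(0,b)\Big|\le C(b+m^2).$$

Also, $V_+(0,b)-V_-(0,b)\le4\Delta k_-(0,b)\le C\delta ab$. Both $b$ and $m^2$ are at most $C\delta ab$, since $\delta a\ge1$ and $m^2\le Cab/\omega$. Subtracting the two sums and using (5.2) yields

$$\sum_{s<b}g(s)\le C\delta ab\qquad\text{on }\mathcal G.\tag{5.3}$$

*Step 3: small positive gaps are rare.* Let $r=\lceil\sqrt\delta\,a\rceil$, so that $r+a<L_0$. For $L_0\le y\le b/2+L$, define

$$I_y=\{0\le s<b/2:T(s,N)=y\},\qquad G(y)=T^{\rm hi}(y+r)-T^{\rm lo}(y-r).$$

The sets $I_y$ partition the starting points below $b/2$. We claim that

$$\#\{s\in I_y:0<g(s)\le r\}\le\mathbf 1_{A_y}\big(2+CG(y)\big).\tag{5.4}$$

If $I_y$ is nonempty, then $A_y$ occurs by Lemma 3.3. Take $s$ in the set on the left of (5.4), and take any $s'\in I_y$. There is a $t\in[N-L,N]$ for which $y'=T(s,t)$ satisfies $0<|y'-y|\le r$. Put $z=T(y,N)$ and $z'=T(y',t)$. By Lemma 3.2(a), $|z-z'|\le G(y)$. Since $r<L_0$, both $y$ and $y'$ lie after $s,s'$ and before $z,z'$.

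By (2.2), the saving from using $y'$ rather than $y$ between regeneration points $p$ and $q$ is

$$F(p,q)=(y'-y)D(y',q)-(y-p)D(y,y').$$

One optimal plan begins $(s,y',z')$, and another begins $(s',y,z)$. Therefore

$$0\le F(s,z')-F(s',z)=(y'-y)D(z,z')+(s-s')D(y,y').$$

If $y'>y$, this gives $s'-s\le(d_+/d_-)G(y)$ for every $s'\in I_y$. If $y'<y$, it gives the same bound for $s-s'$. Thus $s$ lies within $(d_+/d_-)G(y)$ of the largest or the smallest member of $I_y$, proving (5.4).

*Step 4: independence.* By Lemma 3.2(d), $G(y)$ depends only on demands after period $y-r+L_0>y+a$. Since $y+a<b$, the event $A_y$ is independent of the pair $(G(y),\mathbf 1_{\mathcal G})$. Moreover,

$$G(y)=g(y+r)+T^{\rm lo}(y+r)-T^{\rm lo}(y-r).$$

Telescoping and (5.3) give $\sum_yG(y)\le C\delta ab+2rN\le C\sqrt\delta\,ab$ on $\mathcal G$.

We count gaps larger than $r$ by (5.3), and the remaining positive gaps by (5.4). Using $P(A_y)\le C/a$, we find

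$$\sum_{s<b/2}P\big(g(s)>0,\ \mathcal G\big)\le\frac{C\delta ab}r+\frac Ca\big(b+\sqrt\delta\,ab\big)\le C\sqrt\delta\,b.$$

Some $s$ therefore satisfies $P(g(s)>0)\le C\sqrt\delta+P(\mathcal G^c)\le C\omega^{-1/9}$. The theorem follows from (5.1) and $N\le\omega H$. ∎

Combining the two theorems gives the growth law.

**Corollary 5.4.** *Fix the law of $\xi_1$ as in Assumption 2.1. If $\sigma m\to\infty$ and $\omega\to\infty$, then*

$$P\Big(\frac{m^{4/3}\sigma^{-2/3}}{\omega\sqrt{\log m}}\le N^*\le\omega\,m^{4/3}\sigma^{-2/3}\Big)\to1.$$

*In particular, $\log N^*/\log m\to4/3$ in probability for fixed $\sigma$. If $\sigma=m^{-p}$ with $0\le p<1$, the limit is $(4+2p)/3$.*

As $p$ approaches one, the exponent approaches two, which is the order of the constant-demand bound in [6]. The proof of Theorem 5.3 verifies the stopping rule of Lemma 3.1(c), so the corollary also describes the time at which that rule stops.

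## 6 Conclusions

We have determined the growth exponent of the minimal forecast horizon in the undiscounted DLSM with stationary costs and bounded, positive, i.i.d. demands. For a fixed demand distribution, the horizon contains $K^{1/6+o(1)}$ orders in probability. This slow growth is consistent with the short horizons reported in experiments. The factor $\sigma^{-2/3}$ quantifies how variability helps the planner.

Our bounds differ by a factor $\sqrt{\log m}$, which we have not removed. The upper bound controls the quantiles of $N^*$ but not its mean. Discounted costs, and demands that are correlated, unbounded or sometimes zero, remain open.

## Appendix A: Proofs of the Technical Lemmas

### A.1 Proof of Lemma 3.2

For two plans with $k$ cycles, their coordinatewise minimum and maximum are also plans. By (2.3), the total holding cost of the minimum and maximum is no greater than that of the original pair. It follows that there is a least minimizer $P_k(s,t)$ of holding cost among $k$-cycle plans on $[s,t]$, and that it is nondecreasing in $t$. Every initial segment of a least minimizer is again a least minimizer.

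(a) Suppose that $s<s'$ but $T_\kappa(s',t)<T_\kappa(s,t)$. Exchanging the continuations of the two plans strictly reduces their total cost, by (2.3). This is impossible.

(b) Monotonicity in $\kappa$ follows by adding the two optimality inequalities.

For monotonicity in the interval, let $x$ on $[s,t]$ and $y$ on $[s,t']$ be optimal plans with the least counts $k$ and $k'$, where $t\le t'$. Suppose that $k>k'$. Let $i<k'$ be the largest index with $y_i\le x_{i+1}$. Then $x_{i+2}\le y_{i+1}$. By (2.3), the plans

$$(y_0,\dots,y_i,x_{i+2},\dots,x_k)\quad\text{and}\quad(x_0,\dots,x_{i+1},y_{i+1},\dots,y_{k'})$$

cost no more in total than $x$ and $y$. Both are therefore optimal. The first has $k-1$ cycles, a contradiction. The argument for the left endpoint is symmetric.

For the last assertion, let $[p,q]$ be a cycle containing the given intermediate point $y$ in an optimal plan of least count on $[s,t]$. Segments of that plan are optimal and have least count. Hence $k_\kappa(s,t)=k_\kappa(s,p)+1+k_\kappa(q,t)$. By monotonicity, $k_\kappa(s,y)-k_\kappa(s,p)$ and $k_\kappa(y,t)-k_\kappa(q,t)$ both lie in $\{0,1\}$.

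(c) Let $x$ and $y$ be the two selected plans, and let $i=k_{\kappa'}(s,t')$. Then $x_i\le t\le t'=y_i$. Their first $i$ cycles are $P_i(s,x_i)$ and $P_i(s,y_i)$, so $x_1\le y_1$.

(d) For all demands in $[d_-,d_+]$, every optimal plan has a first cycle of length at least $L_0$. The first $L_0$ demands contribute equally to the cost of all such plans. ∎

### A.2 Proof of Lemma 3.3

Put $n=\lfloor a\rfloor\le L_0/2$. Suppose that $s<y<z$ are consecutive points of an optimal plan, and write $p=y-s$ and $q=D(y,z)$. For $|j|\le n$, moving $y$ to $y+j$ cannot help. By (2.2),

$$(p+j)\big(q-D(y,y+j)\big)\le pq,$$

and hence $D(y,y+j)\ge qj/p-Cj^2/m$. Since $\sigma m=a^{3/2}$, there are a constant $C_1$ and a real number $\theta$ such that

$$S(y+j)-S(y)\ge\theta j-C_1|j|/\sqrt n\qquad(|j|\le n).$$

Define the independent variables

$$R_\pm=\sqrt n\min_{1\le j\le n}\frac{S(y\pm j)-S(y)}j,$$

and let $A_y=\{R_++R_-\ge-2C_1\}$. We have shown that $A_y$ occurs. To bound its probability, we prove for $R=R_\pm$ and $u\ge0$ that

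$$P(R\ge-u)\le\frac{C(1+u)}{\sqrt n},\qquad P(R\ge u)\le\frac{Ce^{-cu^2}}{\sqrt n}.\tag{A.1}$$

Let $S_j$ denote the relevant centered walk, with steps bounded by $B$. For $\eta\ge0$, let $\tau$ be the first time that $Y_j=S_j+\eta j$ is negative. Put $p_j=P(\tau>j)$ and $e_n=\sum_{0\le j<n}p_j$. For $1\le j\le n$, optional stopping gives

$$E[Y_j^+;\tau>j]\le B+\eta e_n.$$

Both $Y_j^+$ and $\mathbf 1_{\{\tau>j\}}$ are increasing functions of the independent steps, so they are positively correlated by Harris's inequality [10]. Also, $EY_j^+\ge ES_j^+\ge c\sqrt j$, by the second and fourth moments of $S_j$. Therefore

$$p_j\le C(1+\eta e_n)/\sqrt j,\qquad e_n\le C\sqrt n\,(1+\eta e_n).$$

If $\eta\sqrt n$ is at most a small constant $c_1$, these inequalities give $p_n\le C/\sqrt n$. Otherwise, apply this conclusion at time $\lfloor c_1^2/\eta^2\rfloor$ to get $p_n\le C\eta$; this is trivial if that time is zero. Taking $\eta=u/\sqrt n$ proves the first bound in (A.1).

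For bounded $u$, the second bound follows from the first. Let $u\ge2+B$. If $R\ge u$, the walk reaches height $\sqrt n$ before becoming negative. By optional stopping, this has probability at most $B/\sqrt n$. It must then rise by at least $(u-1-B)\sqrt n$ within $n$ steps. The Markov property and Hoeffding's maximal inequality [11] give the second bound.

On $A_y$, the larger of $R_+$ and $R_-$ lies in $[i-C_1,i+1-C_1)$ for some integer $i\ge0$. The other is then at least $-(i+1+C_1)$. Multiplying the bounds in (A.1) and summing over $i$ gives $P(A_y)\le C/n$. ∎

### A.3 Proof of Lemma 4.1

We use two results from Talagrand [16]. Call a sequence of successively finer partitions $(\mathcal A_i)_{i\ge0}$ *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_i|\le2^{2^i}$. Write $\mathcal A_i(x)$ for the cell containing $x$.

* **Generic chaining** (§2.2). Suppose that a process on a finite metric space satisfies $P(|Z_x-Z_y|>u\rho(x,y))\le2e^{-u^2/2}$ for all $u>0$. For every admissible sequence,
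$$\big(E\max_{x,y}|Z_x-Z_y|^2\big)^{1/2}\le C\max_x\sum_i2^{i/2}\operatorname{diam}_\rho\mathcal A_i(x).$$

* **Ellipsoid Theorem** (§4.1, with $\alpha=1$). A Euclidean ellipsoid with semiaxes $s_1\ge s_2\ge\cdots$ has an admissible sequence with
$$\sup_x\Big(\sum_i\big(2^i\operatorname{diam}\mathcal A_i(x)\big)^2\Big)^{1/2}\le C\sup_j j\,s_j.$$

Put $t=\ell n$ and $B=\ell a^2\log m$. Let $\mathcal X_k$ be the set of $k$-cycle plans on $[0,t]$ whose cycles have length at most $L$. By Lemma 3.1(a), it suffices to consider $t/L\le k\le C\ell$. Define

$$f(k)=kK+\frac{t^2}{2k},\qquad Q(x)=\sum_i\Big(x_i-x_{i-1}-\frac tk\Big)^2,\qquad Y_k=\max_{x\in\mathcal X_k}\big[-W(x)-\tfrac12Q(x)\big].$$

By (2.1), $\Gamma_\ell=E\max_k[Y_k-f(k)+f(\ell)]$. The plan $x^k=(\lfloor it/k\rfloor)_i$ belongs to $\mathcal X_k$ and has $Q(x^k)\le k\le B$.

*A fixed number of cycles.* We first show that $EY_k\le CB$. For $x,x'\in\mathcal X_k$,

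$$\sum_j\big(w_x(j)-w_{x'}(j)\big)^2\le2L^2\sum_i|x_i-x_i'|\le2L^2\sqrt k\,\|x-x'\|_2.$$

Indeed, at most $\sum_i|x_i-x_i'|$ periods belong to cycles with different indices in the two plans, and each contributes at most $L^2$. The periods in cycle $i+1$ of both plans contribute at most $L^2|x_i-x'_i|$ in total. By Hoeffding's inequality, $W$ satisfies the chaining hypothesis with

$$\rho(x,x')=C\sigma mk^{1/4}\|x-x'\|_2^{1/2}.$$

The plans with $Q(x)\le q$ lie in a translated ellipsoid. Its semiaxes, obtained from the eigenvalues of the discrete Laplacian, are

$$s_j=\frac{\sqrt q}{2\sin(\pi j/2k)}\le\frac{k\sqrt q}{2j}\qquad(1\le j<k).$$

Restrict the partitions from the Ellipsoid Theorem to these plans. Since $|\mathcal X_k|\le L^k$, we may use singletons from some level $i_0\le C\log m$ onward. Hölder's inequality bounds the chaining sum by

$$C\sigma mk^{1/4}\,i_0^{3/4}\,(k\sqrt q)^{1/2}\le CB^{3/4}q^{1/4}.$$

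Thus $Z_j=\max\{|W(x)-W(x^k)|:x\in\mathcal X_k,\ Q(x)\le2^jB\}$ satisfies $EZ_j^2\le C2^{j/2}B^2$. Moreover,

$$Y_k\le-W(x^k)+Z_0+\sum_{j\ge1}\big(Z_j-2^{j-2}B\big)^+.$$

Taking expectations and using (2.4) gives $EY_k\le C_2B$ for a constant $C_2$.

*Varying the number of cycles.* Since $\ell|m^2-n^2|\le\frac23m^2$,

$$p_k:=f(k)-f(\ell)=\frac{(k-\ell)(km^2-\ell n^2)}{2k}\ge\frac{c\,(k-\ell)^2m^2}\ell.$$

We have $EY_\ell\ge-EW(x^\ell)=0$, so $E(Y_k-Y_\ell)\le C_2B$. Efron–Stein gives $\operatorname{Var}(Y_k-Y_\ell)\le C\sigma^2m^2t$. Applying (2.4) to the centered differences, we conclude that

$$\Gamma_\ell\le EY_\ell+C_2B+\sum_{k\ne\ell}\frac{\operatorname{Var}(Y_k-Y_\ell)}{4p_k}\le CB+C\sigma^2m\ell^2.$$

Finally, $\sigma^2m=a^2/M$ and $\ell\le M$, so the last term is at most $C\ell a^2$. ∎

### A.4 Proof of Lemma 5.1

Let $U$ be uniform on $[0,1)$ and independent of the demands, and put $\varphi(j)=\lfloor\lambda j+U\rfloor$. Whenever $\varphi(j)>\varphi(j-1)$, set $\xi'_{\varphi(j)}=\xi_j$. Fill the remaining positions of $\xi'$ with fresh independent copies. Given $U$, the sequence $\xi'$ is i.i.d.

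Let $x$ be an optimal plan on $[0,t]$ for $\xi$ and $\kappa$, chosen as a function of $\xi$. It has $k\le Ct/m$ cycles. These cycles are long and $\lambda\ge\frac12$, so $\varphi(x)$ is a plan on $[0,\varphi(t)]$. Its expected cost for $\xi'$ and $\lambda^2\kappa$ is at least

$$E\Lambda_{\lambda^2\kappa}(\varphi(t))=\Lambda_{\lambda^2\kappa}(\lambda t).$$

We compute that cost conditionally on $\xi$. For fixed $s$, the process $\varphi(s+\cdot)-\varphi(s)$ has the law of $\varphi$. Also,

$$E\varphi(n)=\lambda n,\qquad E\varphi(n)^2=\lambda^2n^2+v_n,\qquad v_n=\{\lambda n\}(1-\{\lambda n\}),$$

where braces denote fractional parts. Hence the first two terms on the right of (2.1) have expectation at most $\lambda^2$ times their original value, plus $k/8$.

The fresh variables contribute zero on average. If $j$ is the $n$th period of its cycle in $x$, the expected coefficient of $\sigma\xi_j$ is

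$$E\big[\mathbf 1_{\{\varphi(n)>\varphi(n-1)\}}\big(\varphi(n)-\tfrac12\big)\big].$$

For $\lambda\ge1$, this equals $\lambda w_x(j)+(\lambda-1)/2$. For $\lambda<1$, the increments of $\varphi$ are zero or one, so it equals

$$\tfrac12E\big[\varphi(n)^2-\varphi(n-1)^2\big]=\lambda^2w_x(j)+\tfrac12(v_n-v_{n-1}).$$

Since $v_n$ is a $1$-periodic, $1$-Lipschitz function of $\lambda n$, we have $|v_n-v_{n-1}|\le1-\lambda$. In either case, the conditional expected cost is at most

$$\lambda^2V_\kappa(0,t)+k/8+C|\lambda-1|\big(|W(x)|+\sigma t\big).$$

It remains to show that $E|W(x)|\le C(t/m)\sigma m^{3/2}$. By summation by parts, each cycle contributes at most $C\sigma m$ times the oscillation of $S$ on that cycle. Every cycle lies in one of at most $Ct/m$ windows $[iL,(i+2)L]$, and each window contains at most $C$ cycles. By Doob's inequality, the expected oscillation on a window is at most $C\sqrt m$. This gives the required bound. ∎
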